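# On the Dimension Dependence of Hat Bases for Shallow ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In one dimension, second differences of neighbouring ReLU neurons are Hat functions. Hong, Siegel, Tan and Xu showed that this change of basis lowers the condition number of the mass matrix from order $n^4$ to $O(1)$, which removes the spectral bias. We determine the dimensions in which such a change of basis exists. The span of $n$ quasi-uniform ReLU neurons on the sphere $\mathbb S^d$, together with the linear functions, has a uniformly well-conditioned basis built from neighbouring neurons **if and only if $d\equiv1\pmod 4$**. For even $d$, the best condition number of a local spanning family, redundant or not, has exact order $n^{1/(2d)}$. For $d\equiv3\pmod4$, every local basis has condition number at least $c\log n/\log\log n$, and a bounded condition number is possible precisely when a positive fraction of redundant functions is allowed. The lower bounds assume no regularity of the stencils, and the results extend to all positive integer powers of the ReLU.

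## 1 Introduction

Gradient descent fits the low frequencies of a target before the high ones [12]. For shallow networks on an interval with fixed inner weights, Hong, Siegel, Tan and Xu [8] traced this spectral bias to a poor choice of basis. The ReLU neurons $\Psi$ and the Hat functions $\Phi$ span the same space, and $\Phi=C\Psi$ for a banded matrix $C$ with stencil $(1,-2,1)$. The mass matrix of $\Psi$ has condition number of order $n^4$, while that of $\Phi$ has bounded condition number. Tying each neuron to its neighbours therefore removes the bias at no cost in approximation power.

In this work we ask how far that mechanism extends. We keep the span of the neurons and allow any linear combinations of neurons whose hyperplanes are close. The stencils may be scaled freely and may vary arbitrarily from place to place. We work on the sphere, where the neurons themselves are known to have condition number of order $n^{(d+3)/d}$ [9].

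**Contributions**

1. We prove a parity obstruction. If $d\equiv3\pmod4$, local bases cannot be uniformly well conditioned, and adding $o(n)$ redundant functions does not help. Any positive fraction of redundancy suffices.
2. For even $d$, we prove that every local family has condition number at least $cn^{1/(2d)}$, and we attain this order.
3. We construct local bases in every dimension. Their condition number is always $O(n^{1/d})$, and it is bounded when $d\equiv1\pmod4$. This completes the classification.

## 2 Related Work

The one-dimensional spectrum of [8] was extended to the continuous Gram operator on a ball in [17]. Sharp spectra for finitely many ReLU$^k$ neurons were obtained on spheres in [9], and for localized neurons on bounded domains in [10]. These results concern the neuron basis, whereas we optimize over all local changes of basis. Groups of parallel ReLUs forming spline wavelets are used in [14], and a Riesz basis of ReLU networks is given in [13]. Neither concerns the span of a prescribed set of neurons in several dimensions.

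The closest constructions come from radial basis functions. Discrete iterated Laplacians were used as preconditioners in [6] and to define polyharmonic B-splines in [11]. Our upper bounds follow this idea. For scattered centres and polyharmonic kernels, [7] gives stable bases with $O((\log n)^d)$ kernels per element. For translation-invariant stencils on a lattice, it is classical that the parity of the dimension decides whether a finite stencil can cancel the singularity of a kernel's Fourier transform [3]. We know of no earlier lower bounds for arbitrary stencils.

Our parity argument starts from the classical fact that a real scalar elliptic operator in two or more variables has even order. It also borrows oscillation in characteristic directions from compensated compactness [15], and pigeonholing over frequency bands from [2].

## 3 Hat Bases and Spectral Bias

### 3.1 Notion of Locality

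Fix an integer $k\ge1$ and let $\sigma(t)=\max(t,0)^k$. For a finite set $X=-X\subset\mathbb S^d$ of $n$ points, put
$$V_X=\operatorname{span}\{x\mapsto\sigma(\theta\cdot x):\theta\in X\}\subset L^2(\mathbb S^d).$$
All sets $X$ below are symmetric. Since $\sigma(t)+(-1)^k\sigma(-t)=t^k$, symmetrizing a set only adds polynomials to the span. For the ReLU these are linear functions.

We call $X$ *$h$-dense* if every point of the sphere is within distance $h$ of $X$. It is *quasi-uniform* if, in addition, its points are $\rho h$-separated for a fixed $\rho>0$. In that case $n\asymp h^{-d}$.

A function in $V_X$ is **$\delta$-local** if it is a real linear combination of neurons with $\theta\in X\cap(B(z,\delta)\cup B(-z,\delta))$ for some $z$. For quasi-uniform $X$ and $\delta=O(h)$, it involves $O(1)$ neurons. For example, on the circle with equally spaced $\theta_j$ at spacing $h$, the local function
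$$\sigma(\theta_{j-1}\cdot x)-2\cos(h)\,\sigma(\theta_j\cdot x)+\sigma(\theta_{j+1}\cdot x)\qquad(k=1)$$
is a pair of trigonometric Hat functions.

### 3.2 Spectral Bias

Let $\Phi=(\varphi_j)$ be a finite family spanning $V_X$, with mass matrix $M_\Phi=(\langle\varphi_i,\varphi_j\rangle)$. Let $B$ be the largest eigenvalue of $M_\Phi$ and $A$ the smallest nonzero one. These are the best constants in
$$A\|y\|^2\le\sum_j\langle\varphi_j,y\rangle^2\le B\|y\|^2,\qquad y\in V_X.\tag{1}$$
The *condition number* and the *excess* of $\Phi$ are
$$\kappa(\Phi)=B/A,\qquad \operatorname{exc}(\Phi)=\#\Phi-\dim V_X.$$

Under gradient descent on the squared loss with step $1/B$, the slowest component of the error in $V_X$ contracts by $1-1/\kappa(\Phi)$ per step. As in [8], we regard the spectral bias as removed when $\kappa$ stays bounded as the width grows. A **Hat basis** is an $O(h)$-local basis with $\kappa=O(1)$.

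## 4 Spectral Analysis of Local Families

### 4.1 Preliminaries

The results are governed by the number
$$s=\frac{d+2k+1}{2}.$$
Constants depend only on $d$ and $k$, and also on $\rho$ when quasi-uniformity is assumed. All proofs are in the appendix.

Write $\Lambda=(1-\Delta)^{1/2}$ and $\|v\|_\tau=\|\Lambda^\tau v\|_{L^2}$. Call a function or measure *admissible* if the antipodal map multiplies it by $(-1)^{k+1}$. The operator
$$\mathcal S\mu(x)=\int\sigma(\theta\cdot x)\,d\mu(\theta)$$
multiplies spherical harmonics of degree $l$ by a number $\hat\sigma(l)$. It is known that $|\hat\sigma(l)|\asymp(1+l)^{-s}$ for all $l\equiv k+1\pmod2$; see [1, Appendix D.2] and [9, (2.7)–(2.8)]. Hence
$$\|\mathcal S\mu\|_0\asymp\|\mu\|_{-s}\qquad\text{for admissible }\mu.\tag{2}$$

Let $\mathcal M_X$ be the space of admissible measures on $X$, and let $\mathcal P_X=\operatorname{span}\{(\theta\cdot x)^k:\theta\in X\}$. For a function $u$ on $X$, set
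$$\|u\|_X=\min\{\|v\|_s: v|_X=u\}.$$
Functions on the sphere are restricted to $X$ where needed.

**Lemma 1.** *We have $V_X=\mathcal S\mathcal M_X\oplus\mathcal P_X$ orthogonally. A $\delta$-local function splits as $\mathcal S\mu+p$, with $\mu$ supported in the same pair of caps. For $\mu_j\in\mathcal M_X$, the family $(\mathcal S\mu_j)$ satisfies (1) on $\mathcal S\mathcal M_X$ if and only if, up to constant factors in $A$ and $B$,*
$$A\|u\|_X^2\le\sum_j|\langle\mu_j,u\rangle|^2\le B\|u\|_X^2\qquad\text{for all admissible }u.\tag{3}$$

### 4.2 Lower Bounds

In the next two theorems, $X$ is any $\delta$-dense set, with no separation assumed. The family $\Phi$ is any family of $\delta$-local functions spanning $V_X$.

**Theorem 1.** *If $d$ is even, then $\kappa(\Phi)\gtrsim\delta^{-1/2}$.*

**Theorem 2.** *Let $d\ge2$ and let $s$ be an odd integer. Put $N=\delta^{-1}(1+\operatorname{exc}(\Phi))^{-1/d}$. If $N\ge N_0(d,k)$, then*
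$$\kappa(\Phi)\gtrsim\frac{\log N}{\log\log N}.$$

For $\delta\asymp n^{-1/d}$ we have $N\asymp(n/(1+\operatorname{exc}(\Phi)))^{1/d}$. A bounded condition number therefore forces an excess proportional to $n$.

### 4.3 Constructions

Now let $X$ be quasi-uniform, with $h\le h_0(d,k,\rho)$.

**Theorem 3.** *Let $\vartheta=s-2\lfloor s/2\rfloor\in[0,2)$. Then $V_X$ has an $O(h)$-local basis with $\kappa\lesssim h^{-\vartheta(2-\vartheta)}$.*

**Theorem 4.**

*(a) If $d$ is even, then $V_X$ has an $O(h)$-local spanning family with $O(n)$ members and $\kappa\lesssim h^{-1/2}$.*

*(b) If $s$ is an odd integer and $1\le\Gamma\le h_0/h$, then $V_X$ has an $O(\Gamma h)$-local spanning family with $\operatorname{exc}\lesssim n/\Gamma^d$ and $\kappa\lesssim\Gamma^2$.*

Theorems 1–3 give the classification.

**Corollary.** *Let $d\ge2$, and take any sequence of quasi-uniform sets with $h\to0$. The following are equivalent:*

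1. *$d+2k\equiv3\pmod4$;*
2. *the spaces $V_X$ have Hat bases;*
3. *the spaces $V_X$ have $o(1)$-local bases with bounded condition number.*

### 4.4 Discussion

For the ReLU, and $\delta=Ch$ with a sufficiently large constant $C$, the optimal condition numbers are as follows, up to constants.

| Dimension | Local spanning families | Local bases |
|---|---|---|
| $d\equiv1\pmod4$ | $1$ | $1$ |
| $d\equiv3\pmod4$ | $1$ | between $\log n/\log\log n$ and $n^{1/d}$ |
| $d$ even | $n^{1/(2d)}$ | between $n^{1/(2d)}$ and $n^{3/(4d)}$ |

The answer also depends on the activation. On $\mathbb S^3$, ReLU$^2$ has a Hat basis and ReLU does not. On $\mathbb S^5$ the reverse holds. In even dimensions no positive integer power has one.

A lattice model suggests why. By (2), a stencil must imitate $|\nabla|^s$. Near the origin, the symbol of a fixed finite real stencil is, to leading order, a constant multiple of a real homogeneous polynomial. That polynomial must have degree $s$ and no zero on the unit sphere, so $s$ must be an even integer.

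This heuristic does not prove Theorem 2. A general basis may differentiate in different directions at adjacent neurons, and may be irregular at every scale. Our proof extracts an effective operator from the expansion of one smooth target. It then finds a range of scales on which that operator is nearly constant, and modulates the coefficients along a characteristic direction.

By homogeneity, all the results also hold for inputs drawn from a fixed nondegenerate Gaussian on $\mathbb R^{d+1}$, with constants depending on that distribution. The lower bounds do not apply to multilevel constructions, which combine distant neurons.

## 5 Conclusion

On the sphere, the passage from ReLU neurons to a Hat basis is possible in exactly every fourth dimension. In the remaining odd dimensions it requires linear redundancy. In even dimensions a polynomial bias survives every local reparametrization, and we have found its exact order. We have not determined the exact growth rates in the two lower entries of the last column of the table. Bounded Euclidean domains, where (2) fails, also remain to be treated.

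## References

[1] F. Bach. Breaking the curse of dimensionality with convex neural networks. *JMLR* 18, 2017.

[2] J. Bourgain. A Szemerédi type theorem for sets of positive density in $\mathbb R^k$. *Israel J. Math.* 54, 1986.

[3] M. Buhmann. *Radial Basis Functions.* Cambridge University Press, 2003.

[4] J. Cheeger, M. Gromov, M. Taylor. Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. *J. Differential Geom.* 17, 1982.

[5] T. Dupont, R. Scott. Polynomial approximation of functions in Sobolev spaces. *Math. Comp.* 34, 1980.

[6] N. Dyn, D. Levin, S. Rippa. Numerical procedures for surface fitting of scattered data by radial functions. *SIAM J. Sci. Stat. Comput.* 7, 1986.

[7] E. Fuselier, T. Hangelbroek, F. Narcowich, J. Ward, G. Wright. Better bases for kernel spaces, arXiv:1111.1013; Localized bases for kernel spaces on the unit sphere, arXiv:1205.3255.

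[8] Q. Hong, J. Siegel, Q. Tan, J. Xu. On the activation function dependence of the spectral bias of neural networks. arXiv:2208.04924.

[9] X. Liu, T. Mao, J. Xu. Condition numbers and eigenvalue spectra of shallow networks on spheres. arXiv:2511.02625.

[10] Y. Liu, T. Mao, J. Xu. Geometry-dependent approximation and stability properties of shallow ReLU$^k$ networks on bounded Euclidean domains. arXiv:2611.13952.

[11] C. Rabut. Elementary $m$-harmonic cardinal B-splines. *Numer. Algorithms* 2, 1992.

[12] N. Rahaman et al. On the spectral bias of neural networks. *ICML*, 2019.

[13] C. Schneider, J. Vybíral. A multivariate Riesz basis of ReLU neural networks. arXiv:2303.00076.

[14] J. Shenouda, Y. Zhou, R. Nowak. ReLUs are sufficient for learning implicit neural representations. arXiv:2406.02529.

[15] L. Tartar. Compensated compactness and applications to partial differential equations. *Heriot-Watt Symposium* IV, 1979.

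[16] H. Wendland. *Scattered Data Approximation.* Cambridge University Press, 2005.

[17] S. Zhang, H. Zhao, Y. Zhong, H. Zhou. Why shallow networks struggle to approximate and learn high frequencies. arXiv:2306.17301.

## A Appendix

### A.1 Proof of Lemma 1

Split a measure on $X$ into its even and odd parts. This preserves support in a symmetric set. The operator $\mathcal S$ maps the admissible part to an admissible function and the other part into $\mathcal P_X$. These two images have opposite parity, so they are orthogonal.

Since $s>d/2$, the measures on $X$ form the annihilator of $\{v\in H^s:v|_X=0\}$. For admissible $u$, duality and parity give
$$\|u\|_X=\sup_{0\ne\mu\in\mathcal M_X}\langle\mu,u\rangle/\|\mu\|_{-s}.$$
Given $y\in\mathcal S\mathcal M_X$, put $u=(\mathcal Sy)|_X$. Then $\langle\mu,u\rangle=\langle\mathcal S\mu,y\rangle$, so $\|u\|_X\asymp\|y\|_0$ by (2). The map $y\mapsto u$ is injective between spaces of dimension $n/2$, hence bijective. It converts (1) into (3). ∎

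### A.2 Sampling on the Sphere

The following estimates are standard (compare [16]). Put $|u|_h^2=h^d\sum_{\theta\in X}|u(\theta)|^2$.

**Lemma 2.** *Let $X$ be quasi-uniform, $h$ small, and $\tau\in\{s,2\lfloor s/2\rfloor+2\}$. There is a linear map $E:\mathbb R^X\to L^2$, commuting with the antipodal map, such that $Eu(x)$ depends only on the values of $u$ within $O(h)$ of $x$, and the following hold.*

*(a) $\|Eu\|_0\lesssim|u|_h$ and $\|v-Ev\|_0\lesssim h^\tau\|v\|_\tau$.*

*(b) $|v|_h\lesssim\|v\|_0+h^s\|v\|_s$.*

*(c) $\|u\|_X\lesssim h^{-s}|u|_h$.*

*(d) $\|v\|_s\lesssim\|v\|_X+h\|v\|_{s+1}$.*

*(e) For admissible $f\in L^2$ there is $\mu\in\mathcal M_X$ with $\|\mu\|_{-s}\le\|f\|_{-s}$ and $\|f-\mu\|_{-s}\lesssim h^s\|f\|_0$.*

*Parts (d) and (e) hold for every $h$-dense set.*

*Proof.* Fix a finite atlas. Around each $\theta\in X$, take a coordinate ball $B_\theta$ of radius $C_0h$ containing the Voronoi cell of $\theta$. For large $C_0$, Markov's inequality gives
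$$\|p\|_{L^\infty(B_\theta)}\le2\max_{X\cap B_\theta}|p|$$
for polynomials of degree at most $s+2$. On the cell of $\theta$, let $Eu$ be the least-squares fit of this degree to $u$ on $X\cap B_\theta$. It reproduces these polynomials and is bounded by $C\max_{X\cap B_\theta}|u|$.

The Bramble–Hilbert lemma, valid also for fractional order [5], and Sobolev embedding give a polynomial $p$ of degree less than $\tau$ with
$$\|v-p\|_{L^\infty(B_\theta)}\lesssim h^{\tau-d/2}|v|_{H^\tau(B_\theta)}.$$
Also $h^{d/2}|p(\theta)|\lesssim\|p\|_{L^2(B_\theta)}$. The balls have bounded overlap, so squaring and summing gives (a) and (b). Averaging $E$ with its antipodal conjugate makes it equivariant.

For (c), interpolate $u$ by disjoint smooth bumps of radius $\rho h/3$. The interpolant satisfies $\|v\|_i\le C_ih^{-i}|u|_h$ for integers $i\ge0$. Interpolation of norms gives the case of order $s$.

For (d), let $v'$ be the minimal extension of $v|_X$. By (a), $\|v-v'\|_0\lesssim h^s\|v\|_s$. Splitting $v$ at frequency $\Lambda=c/h$ gives
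$$\|v\|_s\le\|v'\|_s+(c/h)^s\|v-v'\|_0+(h/c)\|v\|_{s+1}.$$
For small $c$, the middle term is absorbed.

For (e), the functional $v\mapsto\int f\,Ev$ is a measure on $X$. By (a), it lies within $Ch^s\|f\|_0$ of $f$ in $H^{-s}$. Take $\mu$ to be the $H^{-s}$-orthogonal projection of $f$ onto the measures on $X$. It is admissible by symmetry.

For a general $h$-dense set, apply (d) and (e) to a maximal symmetric $h$-separated subset, which is $2h$-dense. ∎

### A.3 Local Coordinates

For both lower bounds we may assume that $\delta$ is small. Normalize $B=1$ and $A=1/\kappa$, and write $\varphi_j=\mathcal S\mu_j+p_j$. Restricting (1) to $\mathcal S\mathcal M_X$ gives (3), up to constants. These inequalities extend to complex functions and coefficients by taking real and imaginary parts.

Identify the open upper hemisphere with the unit ball of $\mathbb R^d$ by orthogonal projection. For a function or measure $v$ supported in $B(0,\frac12)$, let $\tilde v$ be its admissible extension. The Sobolev norms of $\tilde v$ on the sphere are equivalent to those of $v$ on $\mathbb R^d$, and we use the same notation for both.

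Let $J$ be the set of $j$ for which $\operatorname{supp}\mu_j$ meets $U=B(0,\frac14)$. For $j\in J$, let $\nu_j$ be the restriction of $\mu_j$ to the upper hemisphere. It is a real measure supported in a ball $B(x_j,\delta)\subset B(0,\frac13)$. By (2) and duality,
$$\Big\|\sum_{j\in J}a_j\nu_j\Big\|_{-s}\lesssim|a|,\qquad\sum_{j\in J}|\langle\nu_j,v\rangle|^2\lesssim\|v\|_s^2,\tag{4}$$
where $|a|$ is the Euclidean norm. If $v$ is supported in $U$, then $\langle\mu_j,\tilde v\rangle$ equals $2\langle\nu_j,v\rangle$ for $j\in J$ and vanishes otherwise.

### A.4 Proof of Theorem 1

Here $2s$ is an odd integer. Fix a unit vector $e$ and a real nonzero $\zeta\in C_c^\infty(U)$. Put
$$v_t(x)=\zeta(x)\exp(it\,e\cdot x),\qquad q(t)=\sum_{j\in J}|\langle\nu_j,v_t\rangle|^2.$$
Then $\|v_t\|_\tau\asymp(1+|t|)^\tau$ for $\tau=s,s+1$. By (4), $0\le q(t)\lesssim(1+|t|)^{2s}$. The function $q$ is even because the $\nu_j$ are real. By locality, it is an exponential sum with frequencies in $[-2\delta,2\delta]$.

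Choose a Schwartz function $g$ with $\int g(t)\exp(-it\omega)\,dt=1$ for $|\omega|\le2$. Then $q=q*(\delta g(\delta\,\cdot))$. For $|t|\le1/\delta$, this gives
$$|q^{(2s+1)}(t)|\le\delta^{2s+1}\int|g^{(2s+1)}(\tau)|\,q(t-\tau/\delta)\,d\tau\lesssim\delta.$$

Let $P$ be the Taylor polynomial of $q$ at $0$ of order $2s$. Then $|q(t)-P(t)|\lesssim\delta|t|^{2s+1}$ for $|t|\le1/\delta$. In particular $P$ is bounded on $[0,1]$, so its coefficients are bounded. Since $q$ is even and $2s$ is odd, $\deg P\le2s-1$. At $t=\delta^{-1/2}$ we obtain
$$q(t)\lesssim t^{2s-1}+\delta t^{2s+1}=2\delta^{1/2}t^{2s}.$$

At the same $t$, Lemma 2(d) gives $\|\tilde v_t\|_X\gtrsim t^s$, because $\delta t$ is small. Thus $q(t)\gtrsim\kappa^{-1}t^{2s}$ by (3). Comparing the two bounds proves the theorem. ∎

### A.5 A Lemma on Odd Multipliers

Let $s$ be odd and $d\ge2$. With the unitary Fourier transform on $\mathbb R^d$, define
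$$Dv=(\partial^\alpha v)_{|\alpha|=s},\qquad\Omega(\xi)=(\xi^\alpha/|\xi|^s)_{|\alpha|=s},\qquad\widehat{\mathcal RW}=\Omega\cdot\widehat W$$
for vector fields $W=(W_\alpha)_{|\alpha|=s}$. Then
$$\int W\cdot Dv=(-i)^s\int(\Omega\cdot\widehat W)(\xi)\,|\xi|^s\,\hat v(-\xi)\,d\xi.\tag{5}$$
So the functional $v\mapsto\int W\cdot Dv$ has $H^{-s}$ norm at most $\|\mathcal RW\|_0\lesssim\|W\|_0$. By homogeneity,
$$|\Omega(\xi+\eta)-\Omega(\xi)|\lesssim\min(1,|\eta|/|\xi|).\tag{6}$$

Fix a real $b\in C_c^\infty(B(0,1))$ with $\|b\|_0=1$, and put
$$\chi_{y,\xi}(x)=\ell^{-d/2}\,b\Big(\frac{x-y}{\ell}\Big)e^{i\xi\cdot x}.$$

**Lemma 3.** *For every real vector field $G\in L^2$, every $L\ge2$ and every $\ell>0$,*
$$\int\min_{|\xi|=L/\ell}\|\mathcal R(\chi_{y,\xi}G)\|_0^2\,dy\lesssim\frac{\|G\|_0^2}{L^2}+\int_{L^{-1}\le\ell|\eta|<L^2}|\widehat G|^2+\int_{\ell|\eta|\ge L^2}|\Omega\cdot\widehat G|^2.$$

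*Proof.* By scaling, take $\ell=1$. Split $G=G_1+G_2+G_3$ by sharp Fourier cutoffs at $|\eta|=L^{-1}$ and $|\eta|=L^2$. The low-frequency part $G_1$ is real and smooth. For each $y$, the function $\xi\mapsto\Omega(\xi)\cdot G_1(y)$ is real, continuous and odd on the connected sphere $|\xi|=L$. It therefore vanishes at some $\xi_y$.

Write $b_y=b(\cdot-y)$ and
$$b_yG=b_yG_1(y)+b_y\big(G_1-G_1(y)\big)+b_yG_2+b_yG_3.$$
For each summand $W$, we bound $\|\mathcal R(e^{i\xi_y\cdot x}W)\|_0^2=\|\Omega(\cdot+\xi_y)\cdot\widehat W\|_0^2$ by a quantity independent of $\xi_y$, and then integrate in $y$.

For the first summand, the choice of $\xi_y$ and (6) give the bound $CL^{-2}|G_1(y)|^2$. The second contributes at most a constant times
$$\int b(x)^2\|G_1(\cdot+x)-G_1\|_0^2\,dx\le L^{-2}\|G\|_0^2.$$
The third contributes at most $C\|G_2\|_0^2$.

For the fourth, put $F_y=\widehat{b_yG_3}$. By (6),
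$$|\Omega(\eta+\xi_y)\cdot F_y(\eta)|\le|\Omega(\eta)\cdot F_y(\eta)|+C\min(1,L/|\eta|)\,|F_y(\eta)|.$$
For fixed $\eta$ and any fixed vector $a$, Plancherel's theorem in $y$ gives
$$\int|a\cdot F_y(\eta)|^2dy=\int|\hat b(\eta-\eta')|^2\,|a\cdot\widehat G_3(\eta')|^2d\eta'.$$
When $|\eta'|\ge L^2$, we have
$$|\Omega(\eta)-\Omega(\eta')|+\min(1,L/|\eta|)\lesssim L^{-1}(1+|\eta-\eta'|).$$
This follows from (6), together with the fact that either $|\eta|$ or $|\eta-\eta'|$ is at least $L^2/2$. Now integrate in $\eta$ and use the rapid decay of $\hat b$. The fourth contribution is at most $C\|\Omega\cdot\widehat G_3\|_0^2+CL^{-2}\|G\|_0^2$. ∎

### A.6 Proof of Theorem 2

We may assume $\kappa\le\log N$. Note that $N\le1/\delta$. Set
$$r_0=\delta N^{1/(4d)},\qquad r_1=\delta N^{1/(2d)},\qquad\lambda_0=\delta^{-1}N^{-1/(8d)}.$$

**Step 1: a ball on which the family is stable and has almost vanishing moments.**

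Choose a real $\psi\in C_c^\infty(B(0,1))$ with $\int\psi p=p(0)$ for polynomials $p$ of degree less than $s$. Put $\psi_\delta=\delta^{-d}\psi(\cdot/\delta)$ and
$$\nu_j^\circ=\nu_j-\sum_{|\alpha|<s}\frac{(-1)^{|\alpha|}}{\alpha!}\langle\nu_j,(x-x_j)^\alpha\rangle\,\partial^\alpha\psi_\delta(\cdot-x_j).$$
This real measure is supported in $B(x_j,\delta)$ and annihilates polynomials of degree less than $s$.

Apply (4) to monomials times a fixed cutoff, and expand $(x-x_j)^\alpha$. This gives $\sum_J|\langle\nu_j,(x-x_j)^\alpha\rangle|^2\lesssim1$. For $|\alpha|<s$ and $d\ge2$,
$$\|\partial^\alpha\psi_\delta\|_{-s}^2\le\int|\xi|^{-1}|\hat\psi(\delta\xi)|^2d\xi\lesssim\delta^{1-d}.$$
Hence $\sum_J\|\nu_j-\nu_j^\circ\|_{-s}^2\lesssim\delta^{1-d}$.

Applying (1) to an orthonormal basis of $\mathcal P_X$ gives $\sum_j\|p_j\|_0^2\lesssim1$. Let $\Pi$ be the orthogonal projection onto $\ker M_\Phi$, whose trace is $\operatorname{exc}(\Phi)$. The numbers
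$$\epsilon_j=\|\nu_j-\nu_j^\circ\|_{-s}^2+\|p_j\|_0^2+\Pi_{jj}$$
therefore satisfy
$$\sum_J\epsilon_j\lesssim\delta^{1-d}+1+\operatorname{exc}(\Phi)\lesssim\delta^{-d}/N.$$

The set $U$ contains at least $c\delta^{-d}N^{-1/2}$ disjoint balls of radius $r_1$. For one of them, with centre $z$,
$$\sum_{j\in I(r_1)}\epsilon_j\lesssim N^{-1/2},\qquad\text{where }I(r)=\{j\in J:x_j\in B(z,r)\}.$$
For complex $a$ supported in $I(r_1)$, Cauchy–Schwarz gives
$$\Big\|\sum a_j(\nu_j-\nu_j^\circ)\Big\|_{-s}+\Big\|\sum a_jp_j\Big\|_0+|\Pi a|\lesssim N^{-1/4}|a|.\tag{7}$$
Also $\|\sum a_j\varphi_j\|_0^2\ge\kappa^{-1}(|a|^2-|\Pi a|^2)$. Since $\kappa\le\log N$, the errors in (7) can be absorbed. Using (2) and (4), we obtain
$$\kappa^{-1/2}|a|\lesssim\Big\|\sum a_j\nu_j^\circ\Big\|_{-s}\lesssim|a|\qquad\text{for }\operatorname{supp}a\subset I(r_1).\tag{8}$$

**Step 2: the expansion of one smooth target.**

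Let $v_0$ be a translated and dilated copy of a fixed real bump, supported in $B(z,r_0/2)$ and normalized by $\|v_0\|_s=1$. Put $f=(1-\Delta)^sv_0$ in $\mathbb R^d$. It is supported in the same ball, and
$$\|f\|_{-s}=\langle f,v_0\rangle=1,\qquad\|f\|_0\lesssim r_0^{-s}.$$

Apply Lemma 2(e) to the admissible extension of the measure $f\,dx$. This gives an approximant $\mu\in\mathcal M_X$ with $\|\mu\|_{-s}\lesssim1$ and $H^{-s}$ error $O((\delta/r_0)^s)$. Write $\mathcal S\mu=\sum c_j\varphi_j$ with the real coefficient vector of least norm. Then $|c|^2\lesssim\kappa$, and $\mu=\sum c_j\mu_j$ by parity and (2).

Together with (7), this shows that for $r\le r_1$ and $v$ supported in $B(z,r-\delta)$,
$$\Big|\sum_{j\in I(r)}c_j\langle\nu_j^\circ,v\rangle-\langle f,v\rangle\Big|\lesssim\big((\delta/r_0)^s+N^{-1/4}\sqrt\kappa\big)\|v\|_s\lesssim N^{-1/(4d)}\|v\|_s.\tag{9}$$

Let $\gamma(r)=\sum_{I(r)}c_j^2$. Taking $v=v_0$ in (9) and using (8) gives $\gamma(r_0)\gtrsim1$. There is some $r\in[r_0,r_1/8]$ with
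$$\gamma(8r)\le2\gamma(r).$$
Otherwise iteration would give $\gamma(r_1)\gtrsim N^{1/(12d)}$, contradicting $|c|^2\lesssim\log N$. Fix such an $r$ and write $\gamma=\gamma(8r)\gtrsim1$.

**Step 3: the effective operator.**

Partition $\mathbb R^d$ into cubes $Q$ of diameter $\delta$ with centres $x_Q$. Put $B_Q=B(x_Q,2\delta)$ and
$$\nu_Q=\sum_{j\in I(8r),\,x_j\in Q}c_j\nu_j^\circ,\qquad c_Q^2=\sum_{j\in I(8r),\,x_j\in Q}c_j^2.$$
Let $\zeta_Q$ be a cutoff at scale $\delta$, supported in $B_Q$ and equal to $1$ on $B(x_Q,3\delta/2)$. The vanishing moments, (8) and the Bramble–Hilbert lemma give
$$|\langle\nu_Q,v\rangle|\lesssim c_Q\inf_{\deg p<s}\|\zeta_Q(v-p)\|_s\lesssim c_Q\|Dv\|_{L^2(B_Q)}.$$
By the Riesz representation theorem, there is a real field $G_Q$ supported in $B_Q$ with
$$\langle\nu_Q,v\rangle=\int G_Q\cdot Dv,\qquad\|G_Q\|_0\lesssim c_Q.$$

Let $\zeta$ be a real cutoff at scale $r$, equal to $1$ on $B(z,4r)$ and supported in $B(z,5r)$. Define $G=\zeta\sum_QG_Q$. By bounded overlap, both $\|\sum_QG_Q\|_0^2$ and $\|G\|_0^2$ are $O(\gamma)$. We need two further properties of $G$.

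The first is
$$\int_{|\eta|\ge\lambda_0}|\Omega\cdot\widehat G|^2\lesssim\gamma N^{-1/(4d)}.\tag{10}$$
To prove it, take a Schwartz function $v$ with spectrum in $\{|\eta|\ge\lambda_0\}$ and $\||\nabla|^sv\|_0=1$. Its derivatives of order $i\le s$ have $L^2$ norm at most $\lambda_0^{i-s}$. Since $r\lambda_0\ge r_0\lambda_0=N^{1/(8d)}$, we have
$$\|D(\zeta v)-\zeta Dv\|_0\lesssim N^{-1/(8d)},\qquad\|\zeta v\|_s\lesssim1,\qquad|\langle f,\zeta v\rangle|\lesssim N^{-1/(8d)}.$$
By (9) with radius $8r$,
$$\Big|\int G\cdot Dv\Big|\le\Big|\sum_Q\langle\nu_Q,\zeta v\rangle\Big|+C\sqrt\gamma\,N^{-1/(8d)}\lesssim\sqrt\gamma\,N^{-1/(8d)}.$$
Now (10) follows from (5).

The second property is that every smooth $\chi$ supported in $B(z,4r)$ satisfies
$$\kappa^{-1}\sum_Q|\chi(x_Q)|^2c_Q^2\lesssim\|\mathcal R(\chi G)\|_0^2+\delta^2\sum_Qc_Q^2\|\nabla\chi\|_{L^\infty(B_Q)}^2.\tag{11}$$
Indeed, by (8), the left side is at most $C\|\sum_Q\chi(x_Q)\nu_Q\|_{-s}^2$. This functional is represented by the field
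$$\chi G+\sum_Q\big(\chi(x_Q)-\chi\big)G_Q.$$
Applying (5) and bounded overlap gives (11).

**Step 4: choice of scale.**

Put $L=\log N$ and $Y=\lfloor\log N/(48d\log L)\rfloor$. Consider the $Y$ scales
$$\ell=\lambda_0^{-1}L^{-3i},\qquad0\le i<Y.$$
The bands $\{L^{-1}\le\ell|\eta|<L^2\}$ are disjoint. We can therefore fix one scale $\ell$ whose band carries at most $\|G\|_0^2/Y$ of the integral of $|\widehat G|^2$. It satisfies
$$\ell\le1/\lambda_0\le r,\qquad\delta L/\ell\le N^{-1/(16d)}.$$

For $y\in B(z,3r)$, apply (11) to $\chi_{y,\xi}$, where $\xi$ attains the minimum in Lemma 3. The modulus $|\chi_{y,\xi}|$ does not depend on $\xi$. The gradient is at most $C\ell^{-d/2}L/\ell$ and vanishes outside $B(y,\ell)$.

Now integrate in $y$. If $Q$ contains some $x_j$ with $j\in I(r)$, then $x_Q\in B(z,2r)$, so $\int_{B(z,3r)}|\chi_{y,\xi}(x_Q)|^2dy=1$. The left side of (11) thus integrates to at least $\gamma(r)/\kappa\ge\gamma/(2\kappa)$. The gradient term integrates to $O(\gamma(\delta L/\ell)^2)$, since $\delta\le\ell$. Lemma 3 and (10) bound the remaining term. Altogether,
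$$\frac\gamma\kappa\lesssim\gamma\Big(L^{-2}+Y^{-1}+N^{-1/(4d)}+N^{-1/(8d)}\Big)\lesssim\frac\gamma Y.$$
Hence $\kappa\gtrsim Y\asymp\log N/\log\log N$. ∎

### A.7 Proof of Theorem 3

We first treat the polynomial part. Fix points $z_i$ such that the functions $(z_i\cdot x)^k$ form a basis of the homogeneous polynomials of degree $k$. For small $h$, moving each $z_i$ to a nearest point of $X$ gives a basis of $\mathcal P_X$ with eigenvalues $\asymp1$. Each element uses two antipodal neurons, so it is local. By Lemma 1, it remains to construct local functionals satisfying (3).

**The operator.** Write $s=2m+\vartheta$. Let $H=Rh\le1$, with $R\ge1$ to be fixed. Until then, constants do not depend on $R$.

Let $\phi$ be the characteristic function of a smooth even probability density supported in $[-1,1]$. It is a real Schwartz function with $1-\phi(t)\asymp\min(t^2,1)$. With $a=1-\phi(H\lambda)$, define
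$$\begin{aligned}K(\lambda)&=1-a^m\big(H^\vartheta+(1-H^\vartheta)a\big),\\ \omega(\lambda)&=H^{-s}(1-K(\lambda)),\\ \beta(\lambda)&=\lambda^{2m}+H^{2-\vartheta}\lambda^{2m+2}.\end{aligned}$$
The same letters will denote these functions of $\Lambda$.

The function $K$ is a polynomial in $\phi(H\lambda)$ of degree at most $m+1$, with bounded coefficients and no constant term. It therefore decays rapidly in $H\lambda$. Since $\cos(t\Lambda)$ propagates at unit speed (compare [4]), the kernel of $K$ is supported within distance $(m+1)H$ of the diagonal.

We have $\omega\asymp\beta$ for $H\lambda\le1$, and $\omega\asymp H^{-s}$ for $H\lambda\ge1$. Thus, for $\lambda\ge1$,
$$0<\omega\lesssim\min(\lambda^s,H^{-s}),\qquad|K|\beta\lesssim\omega,\qquad\beta\ge H^{\vartheta(2-\vartheta)/2}\lambda^s.\tag{12}$$
The last bound is the weighted arithmetic–geometric mean inequality.

For a function $u$ on $X$, define
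$$w=KEu,\qquad Tu=H^{-s}(u-w|_X).$$
The square matrix $T$ has range $O(H)$ and preserves admissibility.

**Upper bound.** Let $v$ be the minimal extension of $u$. Then
$$Tu=\big(\omega v+H^{-s}K(v-Ev)\big)\big|_X.$$
Lemma 2(b), (12) and the decay of $K$ give $|\omega v|_h\lesssim\|v\|_s$, and $|Kg|_h\lesssim\|g\|_0$ for every $g$. By Lemma 2(a),
$$|Tu|_h\lesssim\|u\|_X.\tag{13}$$

**Lower bound.** Apply $KE$ to the identity $u=w|_X+H^sTu$ and rearrange:
$$\omega w=K\big(H^{-s}(Ew-w)+ETu\big).$$
By (12) and Lemma 2(a),
$$\|\beta w\|_0\lesssim H^{-s}h^{2m+2}\|w\|_{2m+2}+|Tu|_h\le R^{-2m-2}\|\beta w\|_0+|Tu|_h.$$
Fix $R$ large enough to absorb the first term. Together with Lemma 2(c), this gives
$$\|\beta w\|_0\lesssim|Tu|_h,\qquad\|u-w\|_X\lesssim|Tu|_h,\qquad\|u\|_X\lesssim\|w\|_s+|Tu|_h.\tag{14}$$
Combining (12)–(14),
$$h^{\vartheta(2-\vartheta)}\|u\|_X^2\lesssim|Tu|_h^2\lesssim\|u\|_X^2.$$

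Take the functionals $u\mapsto h^{d/2}(Tu)(\theta)$, with one $\theta$ from each antipodal pair. On admissible functions they are represented by $n/2$ local measures in $\mathcal M_X$, and their squares sum to $\frac12|Tu|_h^2$. Since $\dim\mathcal M_X=n/2$, Lemma 1 gives the required basis. ∎

### A.8 Proof of Theorem 4

Keep the notation of A.7. From $w=Kv+K(Ev-v)$, we get
$$\|w\|_s\lesssim\|u\|_X,\qquad\|w\|_{s+1/2}\lesssim h^{-1/2}\|u\|_X.\tag{15}$$

For an integer $i\ge0$, the quantity $\|w\|_i^2$ is the integral of a nonnegative quadratic expression in derivatives of $w$. This expression is $|\Lambda^iw|^2$ for even $i$, and $|\Lambda^{i-1}w|^2+|\nabla\Lambda^{i-1}w|^2$ for odd $i$. Its integral over one Voronoi cell is a positive semidefinite form in $O(1)$ nearby values of $u$. Diagonalizing these forms writes $\|w\|_i^2$ as a sum of $O(n)$ squares of $O(h)$-local functionals of $u$.

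**(a)** Here $s\pm\frac12$ are integers. So
$$\mathcal Q(u)=|Tu|_h^2+\|w\|_{s-1/2}^2+h\|w\|_{s+1/2}^2$$
is such a sum of squares. By (13) and (15), $\mathcal Q(u)\lesssim\|u\|_X^2$. Since $\lambda^{-1}+h\lambda\ge2h^{1/2}$, (14) gives $\mathcal Q(u)\gtrsim h^{1/2}\|u\|_X^2$. Apply Lemma 1 and add the basis of $\mathcal P_X$.

**(b)** Since $s$ is an integer, (13)–(15) show that $|Tu|_h^2+\|w\|_s^2$ is a sum of $O(n)$ local squares equivalent to $\|u\|_X^2$. Apply this fact to a maximal symmetric $\Gamma h$-separated subset $X'\subset X$, which is $2\Gamma h$-dense. It yields $O(n/\Gamma^d)$ functionals, each $O(\Gamma h)$-local, whose squares sum to a quantity equivalent to $\|u\|_{X'}^2$. Add the corresponding functions to the basis of Theorem 3.

The upper bound in (3) remains $O(1)$, because $\|u\|_{X'}\le\|u\|_X$. For the lower bound, note that $\vartheta=1$. Hence (14) gives
$$h\|w\|_{s+1}\lesssim|Tu|_h,\qquad\|u-w\|_{X'}\lesssim|Tu|_h.$$
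By (14) and Lemma 2(d) on $X'$,
$$\|u\|_X\lesssim\|w\|_{X'}+\Gamma h\|w\|_{s+1}+|Tu|_h\lesssim\|u\|_{X'}+\Gamma|Tu|_h.$$
Therefore $\kappa\lesssim\Gamma^2$. ∎
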